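# Synergistic Knowledge and Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logic of synergistic knowledge, an agent pattern is itself a simplicial complex. We ask what the shapes of patterns reveal about the shapes of models, using the empty pattern as a universal modality. The finite connected complexes that a satisfiable formula can force, as homotopy retracts of all its models, are exactly the homotopy retracts of suspensions. Torsion in homology can be forced if and only if there are at least six agents. We then classify the logics of contractible models for all languages that contain the empty pattern and the single groups. If every pattern of the language, apart from the empty pattern and the boundary of the full simplex, is acyclic, then the logic is decidable and two further axioms give completeness. Otherwise it is not recursively enumerable. Analogous dichotomies hold for $k$-connected and $k$-acyclic models. With three or more agents, the full logic of simply connected models is $\Pi^0_1$-complete.

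## 1. Introduction

Many impossibility proofs in distributed computing rest on the absence of holes in a complex of global states (cf. Herlihy, Kozlov, and Rajsbaum [8]). Epistemic logic can be interpreted on these complexes, but it has been poor at noticing holes. Goubault, Lazić, Ledent, and Rajsbaum [6] exhibit a task whose unsolvability no standard epistemic formula explains. Goubault, Kniazev, Ledent, and Rajsbaum [5] interpret distributed knowledge on semi-simplicial sets, where different cells may have the same vertices. They unravel models into bisimilar tree-like ones, observe that the topology is lost, and suggest studying which topological properties modal logic can express.

Cachin, Lehnherr, and Studer [1] equip semi-simplicial sets with a richer language. It has a modality $[G]$ for every *agent pattern* $G$, that is, every set of groups of agents. The completeness proof for their system $\mathsf{Syn}$ is again an unravelling, so one might expect the topology to be lost again.

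However, a pattern is a simplicial complex on the agents, and two worlds that share exactly $G$ form, up to homotopy, the suspension $\Sigma G$. In the queue example of [1], two processes know the order of their operations jointly, but not by pooling their local states. The two orders are parallel edges, and no equivalent model avoids such a circle. This suggests a question: *which holes can synergistic knowledge see, and what is its logic on models that have none?*

We answer the first half in Theorems 1 and 3. If every group outside $G$ always knows whether $p$, while $G$ somewhere does not, then $\Sigma G$ is a homotopy retract of the model. Conversely, every finite connected complex forced by a satisfiable formula is a homotopy retract of a suspension.

The second half is answered by Theorem 2. Start from the group modalities of [5] and the universal modality, and add any set of patterns. Whether the resulting logic of $k$-connected models is recursively axiomatisable depends only on the homology of those patterns, with one exceptional pattern, the boundary of the full simplex. With at least three agents, the pooled knowledge of two of them already makes the logic of contractible models non-axiomatisable.

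For the positive results we combine the unravelling of [1, 5] with finite pieces, in the manner of Németi's mosaics [14]. Our connectedness axiom adapts one of Shehtman [16]. For the negative result we reduce from the word problem for groups, as Gafni and Koutsoupias [3] and Herlihy and Rajsbaum [9] did for task solvability. The main step is a finite complex in which the hole $\Sigma G$, whatever its homology, can be filled exactly when a given word is trivial. We analyse it by the classical method of infinite cyclic covers [13] and describe it by a formula in the style of Fine [2].

Section 2 collects the topology, and Section 3 presents the logic and states the dichotomy. Section 4 gives examples. Sections 5 and 6 prove the positive and the negative results. Sections 7 and 8 conclude and list open questions.

## 2. Simplicial structures

Let $\mathsf{Ag}$ be a finite set of $n\ge 2$ agents. A *group* of agents is a non-empty subset of $\mathsf{Ag}$. We use standard algebraic topology as in [7], and all homology is integral.

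**Definition 1 (Complex).** A *complex* $X$ has, for each group $A$, a countable set of *cells of colour $A$*. A cell $\sigma$ of colour $A$ has a *face* $\sigma|B$ of colour $B$ for each group $B\subseteq A$, with $\sigma|A=\sigma$ and $(\sigma|B)|C=\sigma|C$. A *morphism* preserves colours and faces.

We identify a complex with its geometric realisation, in which a cell of colour $A$ and its faces form an embedded simplex of dimension $|A|-1$. Gluing complexes along subcomplexes commutes with realisation. Every simplicial complex whose vertices are properly coloured by $\mathsf{Ag}$ is a complex.

**Definition 2 (Model).** A *model* consists of a non-empty complex, a set of cells called *worlds* such that every cell is a face of a world, and a valuation on the worlds. It is *pure* if all worlds have colour $\mathsf{Ag}$.

These are the simplicial models of [1]. There, a cell of colour $A$ is written $(A,i)$, and a world is given by its set of faces. The colour of a world is its set of living agents.

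**Definition 3 (Pattern).** A *pattern* is a set of groups closed under non-empty subsets. For cells $\sigma,\tau$, we write $\sigma\sim_G\tau$ if $\sigma|A$ and $\tau|A$ are defined and equal for all $A\in G$.

Closing a set of groups under subsets does not change $\sim_G$, so we often list only the maximal groups. We write $\Delta_A$ for the pattern generated by $A$, and set
$$\Delta=\Delta_{\mathsf{Ag}},\qquad \partial=\Delta\setminus\{\mathsf{Ag}\}.$$
The patterns are the subcomplexes of the simplex $\Delta$. The relation $\sim_\emptyset$ is universal, and morphisms preserve every $\sim_G$.

**Definition 4 (Double).** For $G\subseteq\Delta_A\cap\Delta_B$, the *double* $D_G(A,B)$ consists of disjoint copies of $\Delta_A$ and $\Delta_B$ glued along $G$. We put $D_G=D_G(\mathsf{Ag},\mathsf{Ag})$.

The top cells of the two copies are related by $\sim_H$ if and only if $H\subseteq G$. We write $\Sigma$ for unreduced suspension, with $\Sigma\emptyset=S^0$.

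**Lemma 1.** *Let $C,C'$ be contractible complexes with $C\cap C'=G$.*

1. *$C\cup C'\simeq\Sigma G$. Replacing $C$ and $C'$ by contractible subcomplexes that contain $G$ gives a deformation retract of $C\cup C'$.*
2. *Let $v$ be a vertex of $G$, and choose a vertex $a$ in each other component of $G$. Let the loop $\gamma_a$ run from $v$ to $a$ in $C$ and back in $C'$. These loops freely generate $\pi_1(C\cup C',v)$.*

*Proof.* Each of $C,C'$ is homotopy equivalent, relative to $G$, to the cone on $G$. A contractible complex deformation retracts onto any contractible subcomplex. The second claim is van Kampen's theorem. ∎

Let $0\le k\le\infty$. A non-empty space is *$k$-acyclic* if its reduced homology vanishes in all degrees up to $k$. Every $k$-connected complex is $k$-acyclic, and the $\infty$-connected complexes are the contractible ones. A space $Y$ is a *homotopy retract* of $X$ if there are maps $Y\to X\to Y$ whose composite is homotopic to the identity.

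**Definition 5 (Visibility).** A pattern $G$ is *$k$-visible* if $\Sigma G$ is not $k$-acyclic.

The empty pattern is always $k$-visible. A non-empty pattern $G$ is $k$-visible if and only if $\tilde H_j(G)\neq0$ for some $j<k$. In particular, $\partial$ is $k$-visible if and only if $k\ge n-1$.

**Lemma 2.** *If $G$ is not $k$-visible, then every double along $G$ is $k$-connected.*

*Proof.* Since $G\neq\emptyset$, the space $\Sigma G$ is connected. If $k\ge1$, then $G$ is connected, so $\Sigma G$ is simply connected. The Hurewicz theorem and Lemma 1 give the claim. ∎

We also need two known tools.

**Lemma 3 (Colouring; Izmestiev, Klee, and Novik [10, Theorem 3.1]).** *Let $L$ be a finite simplicial complex of dimension at most $n-1$. Every proper $n$-colouring of a subcomplex $L_0$ extends to a proper $n$-colouring of an iterated stellar subdivision of $L$ in which no face of $L_0$ is subdivided.*

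Such a subdivision can be computed by exhaustive search.

**Lemma 4 (Discs).** *Let $\gamma$ be an embedded cycle of edges that is null-homotopic in a complex $X$. There is a finite complex $V$, homeomorphic to a disc with boundary $\gamma$, and a morphism $V\to X$ that is the identity on $\gamma$.*

*Proof.* Take a van Kampen diagram for $\gamma$ over the 2-skeleton of $X$ (cf. [12, Chapter V]) and pull back the colours. Its boundary cycle is embedded because $\gamma$ is, so the diagram is a disc. ∎

## 3. Logic

Formulas are given by $\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid[G]\varphi$. The formula $[G]\varphi$ holds at a world $\sigma$ if $\varphi$ holds at all worlds $\tau\sim_G\sigma$. A *model of $\varphi$* is a model in which $\varphi$ holds at some world. We abbreviate $[\Delta_A]$ to $[A]$. Following [1], we put
$$\mathsf{alive}(G)=\neg[G]\bot,\qquad \mathsf{dead}(G^C)=\bigwedge_{A\in\Delta\setminus G}[A]\bot .$$

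The system $\mathsf{Syn}$ of [1] is sound for all models. It is the normal modal logic with the following axiom schemes, in which $G$ and $H$ may be arbitrary sets of groups:

- (B) $\varphi\to[G]\neg[G]\neg\varphi$;
- (4) $[G]\varphi\to[G][G]\varphi$;
- (T) $\mathsf{alive}(G)\to([G]\varphi\to\varphi)$;
- (P) $\mathsf{alive}(G)\wedge\mathsf{dead}(G^C)\wedge\varphi\to[G](\mathsf{dead}(G^C)\to\varphi)$;
- (NE) $\bigvee_{G\ne\emptyset}\mathsf{alive}(G)$;
- (Mono) $[G]\varphi\to[H]\varphi$ for $G\subseteq H$;
- (Equiv) $[G\cup\{B\}]\varphi\to[G]\varphi$ for $B\subseteq A\in G$;
- (Union) $\mathsf{alive}(G)\wedge\mathsf{alive}(H)\to\mathsf{alive}(G\cup H)$;
- (Clo) $\mathsf{alive}(G)\to\mathsf{alive}(\{A\cup B\})$ for $A,B\in G$.

In (P), the complement is taken after closing $G$ under subsets. We read (NE) over non-empty patterns, since its purpose is to exclude worlds without agents. By (Mono) and (Equiv), a set of groups and its closure give provably equivalent modalities, so we continue to identify them.

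Consider an extension of $\mathsf{Syn}$ by axiom schemes. For maximal consistent sets, write $\Gamma\sim^c_G\Gamma'$ if $[G]\psi\in\Gamma$ always implies $\psi\in\Gamma'$. Let $A(\Gamma)=\{a\mid\mathsf{alive}(\Delta_{\{a\}})\in\Gamma\}$.

**Lemma 5.** *Let $\Gamma$ be maximal consistent and $A=A(\Gamma)$.*

1. *$A\ne\emptyset$, and $\mathsf{alive}(G)\in\Gamma$ if and only if $G\subseteq\Delta_A$.*
2. *The relation $\sim^c_G$ is symmetric and transitive, and it is contained in $\sim^c_H$ for $H\subseteq G$.*
3. *If $[G]\psi\notin\Gamma$, then $\psi\notin\Gamma'$ for some $\Gamma'\sim^c_G\Gamma$.*
4. *$\psi\in\Gamma$ if and only if $[A](\mathsf{dead}(\Delta_A^C)\to\psi)\in\Gamma$.*

*Proof.* By (Mono), $\mathsf{alive}(G)\in\Gamma$ implies $G\subseteq\Delta_A$. Hence $A\neq\emptyset$ by (NE). The axioms (Union), (Clo), and (Equiv) give $\mathsf{alive}(\Delta_A)\in\Gamma$, and (Mono) gives the converse implication. Claim 2 follows from (B), (4), and (Mono). Claim 3 holds in every normal modal logic. Claim 4 follows from Claim 1, (P), and (T). ∎

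The formula that detects holes is
$$\mathsf{hole}_G(\psi)\;=\;\psi\wedge\neg[G]\psi\wedge[\emptyset]\bigwedge_{A\in\Delta\setminus G}\big([A]\psi\vee[A]\neg\psi\big).$$

**Theorem 1 (Holes).** *For $G\neq\Delta$, the formula $\mathsf{hole}_G(p)$ is satisfiable. Every model of a formula $\mathsf{hole}_G(\psi)$ has $\Sigma G$ as a homotopy retract.*

*Proof.* For satisfiability, take the two top cells of $D_G$ as worlds and make $p$ true at one of them.

Let $\mathsf{hole}_G(\psi)$ hold at a world $\sigma$ of $X$. Choose $\tau\sim_G\sigma$ at which $\psi$ fails. If $A$ and $B$ are their colours, they determine a morphism $\iota\colon D_G(A,B)\to X$.

We define $\rho\colon X\to D_G$. A cell whose colour lies in $G$ goes to the only cell of that colour. If the colour of a cell $x$ is not in $G$, then all worlds with face $x$ agree on $\psi$. We send $x$ into the first copy of $\Delta$ if they satisfy $\psi$, and into the second otherwise. This respects faces, since a world containing $x$ contains every face of $x$.

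The composite $\rho\iota$ is the inclusion $D_G(A,B)\subseteq D_G$. By Lemma 1, it is a homotopy equivalence between spaces equivalent to $\Sigma G$. ∎

Consider the schemes
$$\neg\mathsf{hole}_\emptyset(\psi)\quad\text{(Con)},\qquad\qquad \psi\to[\partial]\psi\quad\text{(Top)}.$$
Let $\mathsf{Syn}_k$ be $\mathsf{Syn}$ with (Con) if $k<n-1$, and with both schemes if $k\ge n-1$.

**Corollary 1 (Soundness).** *$\mathsf{Syn}_k$ is sound for $k$-acyclic models.*

*Proof.* A failure of (Con) makes $S^0$ a homotopy retract of the model. The formula $[\mathsf{Ag}]\psi\vee[\mathsf{Ag}]\neg\psi$ is valid, so a failure of (Top) makes $\mathsf{hole}_\partial(\psi)$ true. Then $S^{n-1}$ is a homotopy retract of the model. ∎

For a set $\mathcal G$ of patterns, let $\mathcal L_{\mathcal G}$ consist of the formulas whose modalities come from $\mathcal G$. We prove the two parts of the next theorem in Sections 5.3 and 6.2.

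**Theorem 2 (Dichotomy).** *Let $0\le k\le\infty$, and let $\mathcal G$ contain $\emptyset$ and every $\Delta_A$. Let $\mathcal K$ be a class of $k$-acyclic models that contains all $k$-connected models.*

1. *If no pattern in $\mathcal G\setminus\{\emptyset,\partial\}$ is $k$-visible, then a formula of $\mathcal L_{\mathcal G}$ is valid on $\mathcal K$ if and only if it is a theorem of $\mathsf{Syn}_k$. Validity is decidable.*
2. *Otherwise, the formulas of $\mathcal L_{\mathcal G}$ valid on $\mathcal K$ are not recursively enumerable. This holds for every class of $k$-acyclic models that contains the finite pure contractible ones.*

Derivations in the first part may use the full language.

## 4. Examples

**Example 1 (Queue and consensus).** In the queue model of [1], let $p$ say that the first process enqueued first. Then $\mathsf{hole}_\partial(p)$ holds at one world. In the three-agent consensus model of [1], the same formula holds when $p$ says that $a$ moved first. By Theorem 1, every model of the first situation has a circle as a homotopy retract, and every model of the second has a 2-sphere.

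**Example 2 (Pooled knowledge).** The pattern $\{a,b\}$ consists of two points, so it is 1-visible. For $n=2$ it equals $\partial$, and the full logic of $k$-connected models is decidable for every $k$. For $n\ge3$ it differs from $\partial$, and the full logic is recursively enumerable only for $k=0$.

**Example 3 (Dining cryptographers).** The analysis in [1] compares the triangle $\{ab,bc,ac\}$ with its three paths of length two. Add these four patterns to $\emptyset$ and the single groups. With three agents, the paths are contractible and the triangle is $\partial$. Hence the logic of contractible models is decidable. With a fourth agent, the triangle is a 2-visible pattern other than $\partial$. The logic of simply connected models is still decidable, but that of contractible models is not recursively enumerable.

## 5. Completeness of $\mathsf{Syn}_k$

We assemble models from finite pieces in a way that controls their homotopy type. This first gives a converse to Theorem 1, and then completeness.

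### 5.1. Kits

Fix a formula $\varphi$. Let $\Phi$ consist of its subformulas and the formulas
$$\lambda_{A,p}=[A](\mathsf{dead}(\Delta_A^C)\to p),$$
where $A$ is a group and $p$ occurs in $\varphi$.

**Definition 6 (Type).** A *type* is a set $t\subseteq\Phi$ together with a group $A_t$, such that:

- T1: $t$ respects $\neg$ and $\wedge$ on subformulas of $\varphi$.
- T2: Let $[G]\psi$ be a subformula of $\varphi$. If $G\not\subseteq\Delta_{A_t}$, then $[G]\psi\in t$. If $G\subseteq\Delta_{A_t}$ and $[G]\psi\in t$, then $\psi\in t$.
- T3: For each variable $p$ of $\varphi$, we have $p\in t$ if and only if $\lambda_{A_t,p}\in t$.

A *demand* of $t$ is a subformula $[G]\psi$ of $\varphi$ that is not in $t$.

By Lemma 5 and (T), every maximal consistent set $\Gamma$ has a type, given by $\Gamma\cap\Phi$ and $A(\Gamma)$. By soundness, so does every world of a model.

**Definition 7 (Piece).** A *piece* is a finite complex with a set of *marks* $(\sigma,t)$, where $t$ is a type and $\sigma$ is a cell of colour $A_t$. We require that:

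1. every cell is a face of a marked cell;
2. if $(\sigma,t)$ and $(\sigma',t')$ are marks with $\sigma\sim_G\sigma'$, then $t$ and $t'$ contain the same formulas of the form $[G]\psi$.

A demand $[G]\psi$ is *met* at $(\sigma,t)$ if some mark $(\sigma',t')$ has $\sigma\sim_G\sigma'$ and $\psi\notin t'$.

**Lemma 6 (Gluing).** *Let $X$ and $Y$ be disjoint pieces, each with a mark of type $t$. Identifying the two marked cells and their faces gives a piece homotopy equivalent to $X\vee Y$.*

*Proof.* Call the identified cell $\rho$. Let $(\sigma,s)$ be a mark of $X$ and $(\sigma',s')$ a mark of $Y$, with $\sigma\sim_G\sigma'$. For $A\in G$, their common $A$-face lies in $X\cap Y$, so it is $\rho|A$. Thus $\sigma\sim_G\rho\sim_G\sigma'$, and $s,t,s'$ contain the same formulas $[G]\psi$. The homotopy equivalence holds because $X\cap Y$ is contractible. ∎

**Lemma 7.** *Let $\Gamma\sim^c_G\Gamma'$ have types $t,t'$. Then $D_G(A_t,A_{t'})$, with its top cells marked $t$ and $t'$, is a piece.*

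*Proof.* Both sets contain $\mathsf{alive}(G)$, so the double is defined. If its top cells are related by $\sim_H$, then $H\subseteq G$ and $\Gamma\sim^c_H\Gamma'$. By symmetry and (4), the two sets contain the same formulas $[H]\psi$. ∎

**Definition 8 (Kit).** A *kit* for $\varphi$ consists of a set $\mathcal T$ of types, one of which contains $\varphi$, and one piece for each demand of each $t\in\mathcal T$. This piece uses only types from $\mathcal T$ and meets the demand at some mark of type $t$.

**Lemma 8 (Assembly).** *A kit for $\varphi$ yields a model of $\varphi$ of the form $\bigcup_i X_i$. Here $X_0$ is a simplex, and $X_{i+1}$ equals $X_i$ or arises by gluing on a copy of a piece of the kit as in Lemma 6. If all pieces are $k$-connected, then so is the model.*

*Proof.* Let $X_0$ be a simplex marked with a type in $\mathcal T$ that contains $\varphi$. At each step, choose a mark and one of its demands, and glue on a fresh copy of the corresponding piece there. Schedule the steps so that every demand of every mark is treated.

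The worlds of the union are its marked cells. We make $p$ true at $\sigma$ if $p\in t$ for a mark $(\sigma,t)$. Two marks on one cell of colour $A$ agree on $\lambda_{A,p}$, so they agree on $p$ by T3.

We show by induction that, for every mark $(\sigma,t)$, a subformula of $\varphi$ holds at $\sigma$ if and only if it lies in $t$. Only the modal case needs an argument. Let $[G]\psi\in t$, and let $(\sigma',t')$ be a mark with $\sigma\sim_G\sigma'$. Then $[G]\psi\in t'$ and $G\subseteq\Delta_{A_{t'}}$. Hence $\psi\in t'$ by T2, and $\psi$ holds at $\sigma'$. If $[G]\psi\notin t$, then the demand has been met, so $[G]\psi$ fails at $\sigma$.

Finally, wedges and increasing unions of $k$-connected complexes are $k$-connected. ∎

### 5.2. The spaces that can be forced

A formula *forces* a space $Y$ if it is satisfiable and $Y$ is a homotopy retract of each of its models.

**Theorem 3.**

1. *A finite connected CW complex is forced by some formula, over some finite set of agents, if and only if it is a homotopy retract of the suspension of a finite complex.*
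2. *There is a satisfiable formula all of whose models have torsion in their homology if and only if $n\ge6$.*

*Proof.* Every finite simplicial complex is a pattern $G\ne\Delta$ over sufficiently many agents, and $\mathsf{hole}_G(p)$ forces each homotopy retract of $\Sigma G$. If $G$ is the six-vertex triangulation of the real projective plane, then $H_2(\Sigma G)=\mathbb Z/2$ is a direct summand of $H_2$ of every model. This proves both implications from right to left.

Conversely, let $\varphi$ be satisfiable. The types of all maximal $\mathsf{Syn}$-consistent sets, with the doubles from Lemmas 5 and 7, form a kit. Consider the stages $X_i$ of Lemma 8. Gluing on a double along $\emptyset$ adds a contractible component. Gluing on any other double adds a wedge summand $\Sigma G$ to one component. Hence each component of each $X_i$ is equivalent to a finite wedge of suspensions of non-empty patterns. Such a wedge is equivalent to the suspension of a finite complex.

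Any map from a finite connected complex into the model lands in one of these components. This proves Claim 1.

If $n\le5$, every pattern is contractible or embeds as a subcomplex of $S^3$. Its homology is then torsion-free by Alexander duality. So every $X_i$ has torsion-free homology, and the same holds for their union. ∎

**Remark 1.** By Ganea's theorem [4] and compactness, the spaces in Claim 1 are the finite connected co-H-spaces. Their cup products in positive degrees vanish. Thus no formula forces the torus or the projective plane, although their suspensions can be forced.

### 5.3. Completeness and decidability

A *row* is a single marked simplex, or a sequence of marked doubles glued one after another as in Lemma 6.

**Lemma 9.** *Let $\mathcal G$ be as in Theorem 2(1), and let $\varphi\in\mathcal L_{\mathcal G}$ be $\mathsf{Syn}_k$-consistent. Then $\varphi$ has a kit whose pieces are rows of at most $|\mathcal T|$ doubles along patterns that are not $k$-visible.*

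*Proof.* Choose a maximal $\mathsf{Syn}_k$-consistent set containing $\varphi$. By Lemma 5 and (T), $\sim^c_\emptyset$ is an equivalence relation. Let $W$ be the class of the chosen set. It is closed under every $\sim^c_G$. Let $\mathcal T$ be the set of types of members of $W$.

Let $\Gamma\in W$ have type $t$, and let $[G]\psi$ be a demand of $t$. Choose $\Gamma'\sim^c_G\Gamma$ with $\psi\notin\Gamma'$, and call its type $t'$. There are three cases.

1. *$G$ is not $k$-visible.* Use the double from Lemma 7.

2. *$G=\partial$ and $k\ge n-1$.* By (Top), $\psi\notin t$. By T2, $\partial\subseteq\Delta_{A_t}$. A single simplex marked $t$ therefore meets the demand.

3. *$G=\emptyset$.* Call two types adjacent if they are the types of members of $W$ related by some $\sim^c_{\Delta_A}$. Let $\mathcal C\subseteq\mathcal T$ be the connected component of $t$. There is a Boolean combination $\theta$ of members of $\Phi$ and formulas $\mathsf{alive}(\Delta_{\{a\}})$ that lies in $\Theta\in W$ exactly when the type of $\Theta$ is in $\mathcal C$.

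   By Lemma 5(3), for each group $A$, a set $\Theta\in W$ contains $[A]\theta$ if $\theta\in\Theta$, and contains $[A]\neg\theta$ otherwise. Hence $\Gamma$ contains both $\theta$ and $[\emptyset]\bigwedge_A([A]\theta\vee[A]\neg\theta)$. By (Con), it contains $[\emptyset]\theta$, so $t'\in\mathcal C$. The doubles along a shortest path from $t$ to $t'$ form a row that meets the demand. Their patterns $\Delta_A$ are contractible. ∎

*Proof of Theorem 2(1).* If $\varphi$ has a model in $\mathcal K$, it is $\mathsf{Syn}_k$-consistent by Corollary 1. If it is consistent, it has a kit as in Lemma 9. If it has such a kit, then it has a $k$-connected model by Lemmas 2, 6, and 8, and this model lies in $\mathcal K$. The three conditions are therefore equivalent. There are finitely many candidates for a kit as in Lemma 9, and they can be listed and checked. ∎

## 6. Non-axiomatisability

Fix a pattern $G\notin\{\emptyset,\partial\}$ and an integer $m\ge1$ with $H_m(\Sigma G)\ne0$. Then $n\ge3$, because for two agents every pattern other than $\emptyset$ and $\partial$ is a simplex.

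Fix also a finitely presented group $Q$, and let $Q'=Q*\langle x\rangle$ be its free product with an infinite cyclic group. For a word $w$ in the generators of $Q$, put $u=wxw^{-1}x^{-1}$. If $w=1$ in $Q$, then $u=1$. Otherwise $u$ has infinite order, by the normal form theorem for free products.

### 6.1. A hole that closes when a word is trivial

Since $G$ is a proper subcomplex of $\partial$, it omits $\mathsf{Ag}\setminus\{c\}$ for some agent $c$. Removing this one group from $\partial$ leaves a cone $\Lambda\supseteq G$ with apex $c$ and dimension $n-2$. Let $E$ consist of two copies of $\Lambda$ glued along $G$. By Lemma 1, $E$ is a deformation retract of $D_G$ and $E\simeq\Sigma G$. We use $E$ because its dimension leaves room for a cylinder. Fix a vertex $v$ of $G$.

**Construction 1.**

1. *The cylinder.* Give $\Lambda\times[0,3]$ the usual product triangulation, with $[0,3]$ divided into three edges. It has dimension $n-1$. Colour both ends like $\Lambda$ and apply Lemma 3. The sets $G\times[0,3]$ and $\{v\}\times[0,3]$ remain subcomplexes. Two copies glued along $G\times[0,3]$ make $E\times[0,3]$ into a complex whose ends are copies of $E$.

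2. *The book.* Let $B$ consist of three copies of $\Delta$, called pages $0,1,2$, glued along $G$. Let $e_{ij}\colon E\to B$ send the first copy of $\Lambda$ into page $i$ and the second into page $j$.

3. *The complex $Y$.* Attach two copies $C_1,C_2$ of the cylinder to $B$. Attach both bottom ends by $e_{01}$, the top of $C_1$ by $e_{02}$, and the top of $C_2$ by $e_{12}$. The segment $\{v\}\times[0,3]$ of $C_i$ becomes an embedded cycle $\ell_i$ with at least three edges. The two cycles meet only in $v$ and form a properly coloured simplicial graph $R$.

4. *The complex $P$.* Add to $R$ a cycle at $v$ for each generator of $Q'$. Attach discs along the relators of $Q'$ and along $\ell_1u^{-1}$ and $\ell_2u^{-2}$. Triangulate the result without subdividing $R$. Since $n\ge3$, Lemma 3 extends the colouring of $R$ to a subdivision $P$. We have $\pi_1(P,v)=Q'$, with $[\ell_1]=u$ and $[\ell_2]=u^2$.

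5. *Output.* Let $K_w=Y\cup_R P$.

The complex $K_w$ is finite and computable from $w$.

We first record two facts about the book. It is the union of two doubles that meet in the contractible page 1. Hence the images of $e_{01}$ and $e_{12}$ generate $\pi_1(B,v)$. Moreover, with $M_j=\tilde H_j(E)$, these two maps identify $\tilde H_j(B)$ with $M_j\oplus M_j$.

Second, for the loops $\gamma_a$ of Lemma 1 and for $s\in M_j$, we have
$$e_{02}(\gamma_a)=e_{01}(\gamma_a)\,e_{12}(\gamma_a),\qquad e_{02}(s)=e_{01}(s)+e_{12}(s).\tag{1}$$
The first equation holds in $\pi_1(B,v)$ because page 1 is contractible. For the second, the Mayer–Vietoris sequence represents $s$ as the difference of the two copies of a chain in $\Lambda$ with boundary in $G$. The copies in page 1 then cancel.

We compute homology for both cases $w=1$ and $w\neq1$ at once. Let $N\supseteq R$ be a connected complex with $\pi=\pi_1(N,v)$, in which $[\ell_1]=u$ and $[\ell_2]=u^2$ for some $u\in\pi$. There is a continuous retraction $r\colon Y\cup_R N\to N$ that collapses $B$ to $v$ and projects $C_i$ onto $\ell_i$. Let $\widehat K$ be the pullback along $r$ of the universal cover $\widetilde N$.

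Concretely, $\widehat K$ consists of $\widetilde N$, a book $B_g$ at the lift of $v$ indexed by each $g\in\pi$, and a copy of $C_i$ from $B_g$ to $B_{gu^i}$ for each $g$ and $i$. We write $M_j[\pi]$ for the group of finite sums $\sum_g s_g\,g$ with $s_g\in M_j$.

**Lemma 10.** *There is an exact sequence*
$$\cdots\to M_j[\pi]^2\xrightarrow{\ \delta\ }M_j[\pi]^2\to H_j(\widehat K,\widetilde N)\to M_{j-1}[\pi]^2\xrightarrow{\ \delta\ }\cdots$$
*with $\delta(y,z)=(yu-y-z,\ yu+zu^2)$. The map into $H_j(\widehat K,\widetilde N)$ sends $(s\,g,0)$ to the class of $e_{01}(s)$ in $B_g$.*

*Proof.* Let $Z=\widetilde N\cup\bigcup_g B_g$, and take the exact sequence of the triple $(\widehat K,Z,\widetilde N)$. The quotient $Z/\widetilde N$ is a wedge of books, so $H_j(Z,\widetilde N)=M_j[\pi]^2$. The quotient $\widehat K/Z$ is a wedge of reduced suspensions of $E$, one for each cylinder, so $H_{j+1}(\widehat K,Z)=M_j[\pi]^2$.

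The boundary map takes the top of a cylinder minus its bottom. Thus
$$\delta(y,z)=e_{02}(yu)-e_{01}(y)+e_{12}(zu^2)-e_{01}(z),$$
and (1) gives the stated formula. ∎

**Lemma 11.** *If $w=1$, there are a finite contractible complex $X\supseteq Y$ and a morphism $X\to K_w$ that is the identity on $Y$.*

*Proof.* Both $\ell_i$ are null-homotopic in $P$. Lemma 4 gives discs $V_i$ with boundary $\ell_i$ and morphisms to $P$. Let $N$ be the union of these discs, meeting only in $v$, and put $X=Y\cup_R N$. This gives the required morphism.

Apply Lemma 10 with trivial $\pi$. The map $\delta(y,z)=(-z,y+z)$ is bijective, so $H_*(X,N)=0$. Since $N$ is contractible, $X$ is acyclic.

As $E$ is connected, van Kampen's theorem shows that $\pi_1(X,v)$ is generated by the image of $\pi_1(B,v)$ and by $\ell_1,\ell_2$. The two loops are trivial in $X$. The cylinders therefore show that $e_{01}$, $e_{02}$, and $e_{12}$ induce the same homomorphism $\varepsilon\colon\pi_1(E,v)\to\pi_1(X,v)$. By (1), $\varepsilon(\gamma_a)=\varepsilon(\gamma_a)^2$ for every generator $\gamma_a$. Hence $\varepsilon$ is trivial and $X$ is simply connected. By the Hurewicz and Whitehead theorems, $X$ is contractible. ∎

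**Lemma 12.** *Let $w\ne1$. Let $X$ be a connected complex with $H_m(X)=0$, and suppose that $e_{01}\colon E\to K_w$ factors continuously through $X$. Then there is a non-trivial homomorphism $\pi_1(X)\to Q'$.*

*Proof.* We apply Lemma 10 with $N=P$. We first show that the lift $\hat e\colon E\to B_1\subseteq\widehat K$ of $e_{01}$ is injective on $H_m$.

If $\hat e(s)=0$, then $(s\cdot1,0)=\delta(y,z)$ for some $y,z$. The second coordinate gives $y=-zu$, and the first gives
$$s\cdot 1=-z\,(1-u+u^2).$$
Suppose that $z\neq0$. Choose a coset $g\langle u\rangle$ that meets the support of $z$. Since $u$ has infinite order, there are a least $i$ and a greatest $j$ such that $gu^i$ and $gu^j$ lie in this support. The right-hand side then has non-zero coefficients at the distinct elements $gu^i$ and $gu^{j+2}$. The left-hand side has at most one non-zero coefficient. Hence $z=0$ and $s=0$.

Now let $f\colon X\to K_w$ be the second map of the factorisation. If $rf\colon X\to P$ were trivial on $\pi_1$, then $f$ would lift to $\widehat K$. For a suitable choice of lift, $\hat e$ would factor through $X$. This is impossible, because $\hat e$ is injective on $H_m(E)\ne0$ while $H_m(X)=0$. ∎

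### 6.2. The formula

For a complex $X$, let $X^+$ be obtained by gluing a fresh copy of $\Delta$ along $\Delta_A$ to every cell of colour $A\ne\mathsf{Ag}$. Every cell of $X^+$ is a face of a cell of colour $\mathsf{Ag}$. The complex $X$ is a deformation retract of $X^+$, and a morphism $X\to K$ extends to a morphism $X^+\to K^+$.

Take a variable $p_\tau$ for each cell $\tau$ of colour $\mathsf{Ag}$ in $K_w^+$. Let $\mathsf{one}$ say that exactly one of these variables is true. Let $\sigma_0,\sigma_1$ be the top cells of pages 0 and 1. Define
$$\varphi_w=p_{\sigma_0}\wedge\neg[G]\neg p_{\sigma_1}\wedge[\emptyset]\Big(\mathsf{alive}(\Delta)\wedge\mathsf{one}\wedge\bigwedge_{\tau,A}\big(p_\tau\to[A]\!\!\bigvee_{\tau'|A=\tau|A}\!\!p_{\tau'}\big)\Big).$$
Apart from one occurrence of $[G]$, this formula uses only $[\emptyset]$ and the modalities $[A]$.

**Lemma 13.**

1. *If $w=1$, then $\varphi_w$ has a finite pure contractible model.*
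2. *If $w\ne1$, then every connected model $X$ of $\varphi_w$ with $H_m(X)=0$ admits a non-trivial homomorphism $\pi_1(X)\to Q'$.*

*Proof.* For Claim 1, take $X$ from Lemma 11 and the morphism $f\colon X^+\to K_w^+$. Let the worlds be the cells of colour $\mathsf{Ag}$ in $X^+$, and make $p_\tau$ true at $\omega$ exactly when $f(\omega)=\tau$. Since $f$ preserves faces and $\sigma_0\sim_G\sigma_1$ in $Y$, the formula $\varphi_w$ holds at $\sigma_0$.

For Claim 2, the last conjunct says that $X$ is pure and assigns one cell $\tau$ to each world $\omega$. It also says that $\omega|A\mapsto\tau|A$ is well defined. We thus obtain a morphism $X\to K_w^+$. The first two conjuncts give a morphism $D_G\to X$ whose composite with it is the inclusion of pages 0 and 1. Restricting to $E$ and retracting $K_w^+$ onto $K_w$ factors $e_{01}$ through $X$. Now apply Lemma 12. ∎

*Proof of Theorem 2(2).* Let $G\in\mathcal G\setminus\{\emptyset,\partial\}$ be $k$-visible. Since $\Sigma G$ is connected, $H_m(\Sigma G)\ne0$ for some $1\le m\le k$. By Kharlampovich [11], there is a finitely presented solvable group $Q$ with undecidable word problem.

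The group $Q'$ has no non-trivial perfect subgroup. Indeed, a perfect subgroup has trivial image in the solvable group $Q\times\mathbb Z$. It therefore lies in the kernel of $Q'\to Q\times\mathbb Z$, which is free by the Kurosh subgroup theorem. A perfect subgroup of a free group is trivial.

Every model $X\in\mathcal K$ is connected and has $H_1(X)=H_m(X)=0$. Its fundamental group is perfect, so every homomorphism from it to $Q'$ is trivial. By Lemma 13,
$$\neg\varphi_w\text{ is valid on }\mathcal K\quad\text{if and only if}\quad w\ne1\text{ in }Q.$$
The trivial words of $Q$ are recursively enumerable and undecidable. Hence the non-trivial words are not recursively enumerable. ∎

### 6.3. Exact complexity

For simply connected models, satisfiability still has finite certificates.

**Lemma 14.** *If $\varphi$ has a simply connected model, then it has a kit with simply connected pieces. If $n=3$ and $\varphi$ has a contractible model, then it has a kit with contractible pieces.*

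*Proof.* Let $X$ be the model and $\mathcal T$ the set of types of its worlds. Consider a demand $[H]\psi$ of the type of a world $\sigma$. Choose a world $\tau\sim_H\sigma$ at which $\psi$ fails.

If $H=\emptyset$, join $\sigma$ to $\tau$ by a sequence of worlds in which consecutive members share a vertex. The corresponding row of doubles along single vertices is contractible and meets the demand.

Otherwise, $\sigma$ and $\tau$ span a subcomplex $D$ of $X$ that is a double along some pattern $H'\supseteq H$. Fix a vertex $v$ of $H'$. Each generator $\gamma_a$ from Lemma 1 is represented by the two edges $\sigma|\{v,a\}$ and $\tau|\{v,a\}$. They are distinct because $\{v,a\}\notin H'$. Attach to $D$ a disc from Lemma 4 along each of these cycles. The result is finite and simply connected, and it has a morphism to $X$.

Mark $\sigma$ and $\tau$ with their types. For each cell of the added discs, choose a world of $X$ that contains its image. Glue a fresh copy of this world along the cell, and mark the copy with the type of the world. The homotopy type is unchanged. The morphism to $X$ extends, and it takes every marked cell to a world of the marked type. Hence we have a piece, and it meets the demand.

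Finally, let $n=3$ and let $X$ be contractible. Then $H'\ne\partial$, since otherwise $\sigma-\tau$ would be a non-zero 2-cycle in a contractible 2-dimensional complex. So every component of $H'$ is contractible, and $D$ is equivalent to a wedge of circles with free basis $(\gamma_a)$. Attaching the discs makes it contractible. ∎

**Theorem 4.** *For $n\ge3$, validity in the full language on simply connected models is $\Pi^0_1$-complete. For $n=3$, the same holds for contractible models.*

*Proof.* Triviality of a finitely presented group is recursively enumerable, and homology of finite complexes is computable. So the finite simply connected complexes and the finite contractible complexes are both recursively enumerable. By Lemmas 8 and 14, satisfiability is recursively enumerable in both cases.

For hardness, let $G=\{a,b\}$ and $m=1$. Take a finitely presented group $Q$ with $\Sigma^0_1$-complete word problem, as given by the Novikov–Boone construction [15, Chapter 12]. By Lemma 13, $\neg\varphi_w$ is valid on either class if and only if $w\neq1$. ∎

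## 7. Conclusion

The shapes of agent patterns survive unravelling. A pattern can force its own suspension into every model, and each finite connected complex that can be forced is a homotopy retract of a suspension. In a model without holes, these suspensions must be filled, and a formula can tie the existence of a filling to the word problem. Among the patterns with holes, only two escape this. The empty pattern merely asks for a connecting path, and the pattern $\partial$ creates a sphere that no cell is large enough to fill. They account for the axioms (Con) and (Top).

## 8. Future Work

We have not determined the exact complexity of the logic of contractible models for $n\ge4$. The proof of Lemma 14 relies on van Kampen diagrams, and a filling of higher dimension may bring new holes that need filling in turn. It is therefore unclear whether this logic lies in $\Pi^0_1$.

Theorem 2 assumes the universal modality and all single groups. Without the universal modality, a formula controls only a bounded neighbourhood of a world. It would be interesting to know which holes can then be filled outside that neighbourhood, and whether a similar dichotomy holds.

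## References

[1] C. Cachin, D. Lehnherr, T. Studer. Synergistic knowledge. arXiv:2403.18646, 2024.

[2] K. Fine. An ascending chain of S4 logics. *Theoria* 40 (1974), 110–116.

[3] E. Gafni, E. Koutsoupias. Three-processor tasks are undecidable. *SIAM J. Comput.* 28 (1999), 970–983.

[4] T. Ganea. Cogroups and suspensions. *Invent. Math.* 9 (1970), 185–197.

[5] É. Goubault, R. Kniazev, J. Ledent, S. Rajsbaum. Semi-simplicial set models for distributed knowledge. *LICS*, 2023. arXiv:2303.14976.

[6] É. Goubault, M. Lazić, J. Ledent, S. Rajsbaum. A dynamic epistemic logic analysis of the equality negation task. arXiv:1909.03263, 2019.

[7] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[8] M. Herlihy, D. Kozlov, S. Rajsbaum. *Distributed Computing Through Combinatorial Topology*. Morgan Kaufmann, 2013.

[9] M. Herlihy, S. Rajsbaum. The decidability of distributed decision tasks. *STOC*, 1997.

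[10] I. Izmestiev, S. Klee, I. Novik. Simplicial moves on balanced complexes. *Adv. Math.* 320 (2017), 82–114. arXiv:1512.04384.

[11] O. Kharlampovich. A finitely presented solvable group with unsolvable word problem. *Izv. Akad. Nauk SSSR Ser. Mat.* 45 (1981), 852–873.

[12] R. Lyndon, P. Schupp. *Combinatorial Group Theory*. Springer, 1977.

[13] J. Milnor. Infinite cyclic coverings. In *Conference on the Topology of Manifolds*, Prindle, Weber & Schmidt, 1968.

[14] I. Németi. Decidable versions of first order logic and cylindric-relativized set algebras. In *Logic Colloquium '92*, CSLI, 1995.

[15] J. Rotman. *An Introduction to the Theory of Groups*, 4th ed. Springer, 1995.

[16] V. Shehtman. "Everywhere" and "here". *J. Appl. Non-Classical Logics* 9 (1999), 369–379.
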